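# How Much Weight Do Eligible Actions Retain? Sharp Bounds at Every Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

A policy trained on an importance weighted objective can inflate its score by giving almost no weight to unfavorable contexts. Liu, Flet-Berliac and Brunskill (2022) restrict the policy to actions logged at nearby contexts. They prove that the one-step weights in a neighborhood then sum to at least $1-\delta L|\mathcal A|$, however many samples it contains. We show that the same constraint retains order $N/\log\min\{N,|\mathcal A|\}$ in a neighborhood of $N$ samples, up to their smoothness factor and the local variation of the behavior policy. For trajectory weights, their constraint gives no positive bound. Checking eligibility along the history restores the guarantee at every horizon $H$, with a single logarithmic loss of $(1+o(1))\log\min\{N,|\mathcal A|^H\}$. The leading constant is optimal. We also determine, to first order, how often an action must be logged to reduce this loss to any given constant. The bounds hold for all policies at once, without overlap, Markov or complexity assumptions.

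## 1 Introduction

In medicine, education and similar fields, a decision policy often has to be learned from records in which the observed features are not Markov. Importance sampling (IS) suits these problems because it needs no model of the dynamics. Its weakness appears when it is optimized. A learner can disagree with the logged actions on the hardest cases, which removes those cases from the estimate.

Liu et al. (2022) call this *state propensity overfitting*. Their algorithm, POELA, permits an action only if it was logged within distance $\delta$ of the current context. Their main theorem says that an $L$-Lipschitz policy obeying this rule leaves total one-step weight at least $1-\delta L|\mathcal A|$ in each neighborhood. For a fixed policy, however, a neighborhood with $N$ samples has expected weight $N$. The theorem thus allows the learner to discard all but a $1/N$ fraction of it. The theorem also concerns single steps, whereas the objective uses products over the trajectory.

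We close both gaps. Eligibility protects much more weight than was known, for a simple reason: a common action is logged about as often as expected, and a rare action carries a large weight if it is logged at all. The worst case lies in between and costs a logarithm. Repeating this argument at each step would cost the $H$-th power of the logarithm. Our main result is that, when eligibility follows the history, the logarithm is paid only once, however the contexts branch. Matching examples show that the bound is sharp.

## 2 Offline Policy Optimization

We consider a contextual decision process (CDP) with horizon $H$, a separable metric context space $\mathcal X$, and a finite action set $\mathcal A$ with $|\mathcal A|\ge2$. Transitions and bounded rewards may depend on the whole history. The data are $n$ independent trajectories from a known behavior policy $\mu(a|x)$. Trajectory $j$ has return $r^{(j)}$, and $v^\pi$ denotes the expected return of a policy $\pi$.

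Let $\mathcal F_h$ contain everything observed in all trajectories before the actions of step $h$, including the contexts of that step. Let $\mathcal F_{H+1}$ contain all the data.

**Assumption 1 (No confounding).** Given $\mathcal F_h$, the actions $a_h^{(j)}$ are independent with laws $\mu(\cdot|x_h^{(j)})$.

The one-step and trajectory weights of $\pi$ are
$$W_h^{(j)}=\frac{\pi(a_h^{(j)}|x_h^{(j)})}{\mu(a_h^{(j)}|x_h^{(j)})},\qquad W^{(j)}=\prod_{h=1}^H W_h^{(j)}.$$
A policy is *$L$-Lipschitz* if $|\pi(a|x)-\pi(a|x')|\le L\,\mathrm{dist}(x,x')$ for all $a,x,x'$. It satisfies *overlap* if $\pi(a|x)>0$ implies $\mu(a|x)>0$. We assume these properties only where stated.

## 3 Related Work

The closest result is Theorem 1 of Liu et al. (2022). Let $G=\{j:\mathrm{dist}(x_h^{(j)},x_h^{(i)})\le\delta\}$. The POELA constraint requires $\pi(\cdot|x_h^{(i)})$ to be supported on $\{a_h^{(j)}:j\in G\}$. Their theorem states that every such $L$-Lipschitz policy satisfies
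$$\sum_{j\in G}W_h^{(j)}\ge 1-\delta L|\mathcal A|.\tag{1}$$
We know of no later improvement of (1).

Swaminathan and Joachims (2015) identified propensity overfitting and addressed it by self-normalization, which fixes the total weight but not its division among contexts. Pessimistic IS methods now have strong regret guarantees (Jin et al., 2022; Gabbianelli et al., 2024; Sakhi et al., 2024; Ryu et al., 2025). Those guarantees depend on the complexity of the policy class and do not address the weight of a neighborhood. Count thresholds with a fallback to the behavior policy come from safe policy improvement (Laroche et al., 2019; Sharma et al., 2024), and we borrow that device. Minimum leaf sizes play a similar role for regression trees (Wager and Walther, 2015).

Our proof is related to inequalities for the ratio of an empirical distribution function to the true one, where the same rate function appears (Wellner, 1978). Along one branch of our tree, the quantity we control is the ratio of a Kaplan–Meier estimate to its target. Gill (1980) and Yang (1992) study that ratio with martingales. We need a bound over all branches together, with the exact exponent. The integral formula we use for inverse moments is classical (Chao and Strawderman, 1972).

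## 4 State Propensity Overfitting

Eligibility at each separate step does not protect trajectory weights.

**Example 1.** Let the context be the step number, with distinct contexts at distance $1/L>\delta$, and let $\mu$ be uniform. With probability at least $1-H|\mathcal A|e^{-n/|\mathcal A|}$, every action is logged at every step, so POELA allows every policy. If $n<|\mathcal A|^H$, some action sequence is never logged. The policy that plays it is $L$-Lipschitz and has $W^{(j)}=0$ for all $j$.

The smallest instance has two actions and two trajectories, with logged sequences $(1,2)$ and $(2,1)$. For the policy that always plays 1, the one-step weights average to one at both steps, yet both trajectory weights vanish. In particular, the empirical factorization in Proposition 1 of Liu et al. (2022) does not hold in general, and cannot be used to extend (1).

The difficulty is that the trajectory supporting an action may already have lost its weight at an earlier step. We therefore ask that it share the earlier actions too.

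## 5 Policy Optimization with History-Eligible Actions

A *neighborhood tree* starts from a nonempty set $G$ of $N$ trajectories, determined by $\mathcal F_1$. This is the only *group* of step 1. Each group $u$ of step $h$ splits into *blocks*
$$ua=\{j\in u:a_h^{(j)}=a\}.$$
If $h<H$, each nonempty block is then partitioned into groups of step $h+1$ by an arbitrary $\mathcal F_{h+1}$-measurable rule, for example by clustering the new contexts. For an integer $k\ge1$, the eligible actions of $u$ are
$$E(u)=\{a:|ua|\ge k\}.$$

For $k=1$, call $\pi$ *eligible* if every group $u$ has a member at whose current context $\pi$ is supported on $E(u)$. For a single step with $G$ a ball, the POELA constraint implies this.

For larger $k$, the set $E(u)$ may be empty, so we need a fallback. The *handoff version* $\tilde\pi$ of a policy draws an action from $\pi$ and plays it if it is eligible. Otherwise it follows $\mu$ at this and all later steps. Its weight is $\tilde W^{(j)}=R_1^{(j)}$, where $R_{H+1}^{(j)}=1$ and, with $u$ the group of $j$ at step $h$,
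$$R_h^{(j)}=\sum_{a\notin E(u)}\pi(a|x_h^{(j)})+\mathbf 1\{a_h^{(j)}\in E(u)\}\,W_h^{(j)}R_{h+1}^{(j)}.\tag{2}$$
If no handoff can occur, then $\tilde W^{(j)}=W^{(j)}$.

To run $\tilde\pi$ on new trajectories, we use a *$(\delta,\alpha)$-grid*. This is a countable partition of $\mathcal X$ into cells of diameter at most $\delta$, such that $\mu(a|x)\le e^{\alpha/H}\mu(a|x')$ for all $a$ and all $x,x'$ in a common cell. A grid exists for every $\mu$ and all $\delta,\alpha>0$: refine a countable partition of diameter $\delta$ by the values of $\lfloor (H/\alpha)\log\mu(a|x)\rfloor$, allowing $-\infty$. A group then consists of the trajectories with the same cells and actions so far. Each occupied initial cell roots one tree, and $\tilde W$ is the likelihood ratio of $\tilde\pi$ to $\mu$.

**Algorithm 1.** Given the data, a class $\Pi$, a grid and a threshold $k$:

1. Count each logged prefix of cells and actions, and store the sets $E(u)$.
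2. Choose $\hat\pi\in\Pi$ maximizing $\hat v(\pi)=\sum_j\tilde W^{(j)}r^{(j)}/\sum_j\tilde W^{(j)}$ to within $1/n$, with $0/0=0$.
3. Return the handoff version of $\hat\pi$.

As in POELA, the eligible sets are computed once and do not depend on the policy.

## 6 Analysis

We first measure how much the policies vary within a group. With $u$ ranging over all groups and $h$ the step of $u$, put
$$\gamma(\pi)=\min_u\sum_a\min_{j\in u}\pi(a|x_h^{(j)}),\qquad \Gamma(\pi)=\max_u\sum_a\max_{j\in u}\pi(a|x_h^{(j)}).$$
Suppose the contexts of each group lie within $\delta$ of one of them. Comparison with that context shows that an $L$-Lipschitz policy has
$$\gamma(\pi)\ge1-\delta L|\mathcal A|,\qquad\Gamma(\pi)\le1+\delta L|\mathcal A|.\tag{3}$$

For the behavior policy, let $\bar\mu_u(a)=|u|^{-1}\sum_{j\in u}\mu(a|x_h^{(j)})$. Let $\kappa,\kappa'\ge1$ be the smallest numbers such that
$$1/\kappa'\le \mu(a_h^{(j)}|x_h^{(j)})\big/\bar\mu_u(a_h^{(j)})\le\kappa\quad\text{for all groups }u\text{ and all }j\in u.$$
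Both can be computed from the data. For groups of radius $\delta$, they are at most $e^{2\delta L_\mu}$ if each $\log\mu(a|\cdot)$ is $L_\mu$-Lipschitz. On a grid, they are at most $e^{\alpha/H}$ for any $\mu$. Finally, let
$$I(t)=t-1-\log t.$$

**Theorem 1 (Retained weight).** Consider any neighborhood tree and any $k\ge1$. Probabilities are conditional on $\mathcal F_1$.

(a) Let $t>1$. With probability at least $1-\min\{N/k,\;2t|\mathcal A|^H\}\,e^{-kI(t)}$, every policy $\pi$ satisfies
$$\sum_{j\in G}\tilde W^{(j)}\ge\Big(\frac{\gamma(\pi)}{\kappa}\Big)^H\frac Nt.$$
If $k=1$, then on the same event the ordinary weights $W^{(j)}$ of every eligible policy satisfy this bound.

(b) Let $0<s<1$. With probability at least $1-\frac{N}{ks}e^{-kI(s)}$, every policy $\pi$ satisfies
$$\sum_{j\in G}\tilde W^{(j)}\le\big(\Gamma(\pi)\kappa'\big)^H\frac Ns.$$

Proofs are in Appendix A. The proof of Theorem 1 treats $\pi$ as an arbitrary table of action probabilities, so it covers policies that depend on the history or on the data. It also applies to any run of consecutive steps, with $H$ replaced by the length of the run. A run of length one improves (1) without changing the algorithm. Write $\Lambda(y)=y+2\log(y+2)+4$.

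**Corollary 1.** Let $0<\beta<1$.

(a) Let $k=1$ and $D=\min\{N,|\mathcal A|^H\}$. With probability at least $1-\beta$, every eligible policy satisfies
$$\sum_{j\in G}W^{(j)}\ge\Big(\frac{\gamma(\pi)}{\kappa}\Big)^H\frac{N}{\Lambda(\log(D/\beta))}.$$

(b) Fix $i$ and $h$. Let $G$ be the ball in (1), let $N=|G|$, and compute $\kappa$ for this one group. With probability at least $1-\beta$, every $L$-Lipschitz policy obeying the original POELA constraint satisfies
$$\sum_{j\in G}W_h^{(j)}\ge(1-\delta L|\mathcal A|)\max\left\{1,\ \frac{N}{\kappa\,\Lambda\big(\log(\min\{N,|\mathcal A|\}/\beta)\big)}\right\}.$$

Replacing $\beta$ by $\beta/(nH)$ makes (b) hold for all balls at once. The next theorem shows that these losses are real.

**Theorem 2 (Sharpness).**

(a) Let $N\to\infty$, and let $k$, $t>0$, $|\mathcal A|$ and $H$ vary with $N$ so that
$$k^2(1+t)^2=o(N),\qquad \min\Big\{\frac N{kt},\,|\mathcal A|^H\Big\}\frac{e^{-kI(t)}}{\sqrt k}\to\infty.$$
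There are CDPs and trees with $\gamma=\Gamma=\kappa=\kappa'=1$ in which, with probability tending to one, some policy has $\sum_{j\in G}\tilde W^{(j)}=\sum_{j\in G}W^{(j)}=N/t$. If $k=1$, this policy is eligible.

(b) Fix $H$, $\gamma_0\in(0,1]$, $\kappa_0\ge2$ and $\varepsilon\in(0,1)$, and let $k=1$. There are CDPs and trees with $D\to\infty$ in which the following holds with probability tending to one. We have $\kappa=\kappa_0+o(1)$, and some eligible policy with $\gamma(\pi)=\gamma_0$ has
$$\sum_{j\in G}W^{(j)}=(1+o(1))\Big(\frac{\gamma_0}{\kappa_0}\Big)^H\frac N{(1-\varepsilon)\log D}.$$

Theorems 1(a) and 2(a) give two exact first-order statements as $D\to\infty$, when $\gamma=\kappa=1$. For $k=1$, taking $t=(1\pm\varepsilon)\log D$ shows that the worst-case loss factor is $(1+o(1))\log D$. For fixed $t>1$, the least threshold that guarantees weight above $N/t$ with probability tending to one is
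$$k=(1+o(1))\frac{\log D}{t-1-\log t}.$$
Since $D\le N$, both quantities are bounded independently of the horizon. Theorem 2(b) shows that the factors in Corollary 1(a) are also needed jointly.

With a logarithmic threshold, each neighborhood receives nearly its proper share after self-normalization.

**Corollary 2.** Use a $(\delta,\alpha)$-grid. Let $\varepsilon,\beta\in(0,1/2]$ and $k\ge4\varepsilon^{-2}\log(n/\beta)$. With probability at least $1-\beta$, for every initial group $G$ and every policy with $\gamma(\pi)>0$,
$$\frac1\Xi\,\frac{|G|}n\le\frac{\sum_{j\in G}\tilde W^{(j)}}{\sum_{j=1}^n\tilde W^{(j)}}\le\Xi\,\frac{|G|}n,\qquad \Xi=e^{2\alpha}\,\frac{1+\varepsilon}{1-\varepsilon}\Big(\frac{\Gamma(\pi)}{\gamma(\pi)}\Big)^H.$$

If $\alpha\le\varepsilon$ and $H\delta L|\mathcal A|\le\varepsilon$, then $\Xi=1+O(\varepsilon)$ for every $L$-Lipschitz policy. No such policy can shift the distribution of initial cells by more than $O(\varepsilon)$ in total variation. For comparison, Corollary 1 of Liu et al. (2022) gives a share of $(1-\delta L|\mathcal A|)/(nM)$ for weights truncated at $M$, and only when $H=1$.

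Finally, a standard argument shows that the stronger eligibility rule keeps consistency, even for infinite classes.

**Theorem 3 (Consistency).** Fix a grid and let $k=o(n)$. Let $\Pi$ be any class of $L$-Lipschitz policies satisfying overlap. Then the value of the policy returned by Algorithm 1 converges in probability to $\sup_{\pi\in\Pi}v^\pi$.

## 7 Discussion & Conclusion

Up to the variation of the policies within a neighborhood, eligible actions retain a $1/\log D$ fraction of its weight, and this fraction is optimal. For one step, the guarantee applies to POELA's constraint as originally proposed. For trajectories, that constraint must be strengthened, and following the history suffices.

The results have limits. The gain over (1) holds with high probability, whereas (1) holds for every dataset. Groups shrink as histories diverge, so handoff may come early when contexts are high dimensional. Balanced weights also do not prevent overfitting to noisy outcomes (see Bourigault and Bourigault, 2026, Appendix E.2), and we do not claim better regret rates than pessimistic IS. We have run no experiments. It remains open whether an eligibility rule with shorter memory can give the same guarantee under a mixing condition.

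## References

- P. Bourigault and E. Bourigault. Coverage cliffs in off-policy quantile certification. arXiv:2610.22565, 2026.
- M. T. Chao and W. E. Strawderman. Negative moments of positive random variables. *JASA*, 1972.
- G. Gabbianelli, G. Neu and M. Papini. Importance-weighted offline learning done right. *ALT*, 2024.
- R. D. Gill. *Censoring and Stochastic Integrals*. Mathematical Centre Tracts 124, 1980.
- Y. Jin, Z. Ren, Z. Yang and Z. Wang. Policy learning "without" overlap: pessimism and generalized empirical Bernstein's inequality. arXiv:2212.09900, 2022.
- R. Laroche, P. Trichelair and R. Tachet des Combes. Safe policy improvement with baseline bootstrapping. *ICML*, 2019.
- Y. Liu, Y. Flet-Berliac and E. Brunskill. Offline policy optimization with eligible actions. *UAI*, 2022. arXiv:2207.00632.
- J. J. Ryu, J. Kwon, B. Koppe and K.-S. Jun. Improved offline contextual bandits with second-order bounds: betting and freezing. *COLT*, 2025.
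- O. Sakhi, I. Aouali, P. Alquier and N. Chopin. Logarithmic smoothing for pessimistic off-policy evaluation, selection and learning. *NeurIPS*, 2024.
- A. Sharma, L. Benac, S. Parbhoo and F. Doshi-Velez. Decision-point guided safe policy improvement. arXiv:2410.09361, 2024.
- A. Swaminathan and T. Joachims. The self-normalized estimator for counterfactual learning. *NeurIPS*, 2015.
- S. Wager and G. Walther. Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388, 2015.
- J. A. Wellner. Limit theorems for the ratio of the empirical distribution function to the true distribution function. *Z. Wahrsch. Verw. Gebiete*, 1978.
- S. Yang. Some inequalities about the Kaplan–Meier estimator. *Annals of Statistics*, 1992.

## Appendix A: Proofs of Section 6

We first reduce the total weight of every policy to quantities that do not involve the policy. We then control those quantities with supermartingales. Throughout, sums over blocks include only nonempty blocks.

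### A.1 Two lemmas

Set $Z_G=\omega_G=1$. For a block $b=ua$, and for a next-step group $u'\subseteq b$, define
$$Z_b=Z_u\,\frac{|b|}{|u|\,\bar\mu_u(a)},\qquad Z_{u'}=Z_b,\qquad\omega_b=\omega_u,\qquad\omega_{u'}=\omega_b\frac{|u'|}{|b|}.$$
Thus $Z_b$ is the product, along the branch to $b$, of the observed action frequencies divided by their conditional means.

**Lemma 1.** Let $\sigma(\cdot|u)$ be a probability vector for each group $u$. Define $U_h^{(j)}$ by recursion (2), with $\sigma(\cdot|u)$ in place of $\pi$ and $\bar\mu_u$ in place of $\mu$. Then
$$T:=\frac1N\sum_{j\in G}U_1^{(j)}=p_0+\sum_{b:|b|\ge k}p_bZ_b,$$
where $p_0$ and the $p_b$ are nonnegative, sum to one, and satisfy $p_b\le\omega_b$.

*Proof.* For a group $u$ and a block $b$ of step $h$, let
$$T(u)=\frac{Z_u}{|u|}\sum_{j\in u}U_h^{(j)},\qquad T(b)=\frac{Z_b}{|b|}\sum_{j\in b}U_{h+1}^{(j)}.$$
The recursion gives
$$T(u)=Z_u\sum_{a\notin E(u)}\sigma(a|u)+\sum_{a\in E(u)}\sigma(a|u)\,T(ua).$$
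Also, $T(b)=Z_b$ if $h=H$, and $T(b)=\sum_{u'\subseteq b}\frac{|u'|}{|b|}T(u')$ otherwise.

Hence $T=T(G)$ is the expected final value of $Z$ along the following random walk. At a group $u$, draw $a\sim\sigma(\cdot|u)$. Move to $ua$ if $a\in E(u)$, and stop otherwise. At a block $b$, stop if its step is $H$, and otherwise move to $u'\subseteq b$ with probability $|u'|/|b|$.

Let $p_b$ be the probability that $b$ is the last block visited, and $p_0$ the probability that no block is visited. Every visited block has at least $k$ members, and $b$ is visited with probability at most $\omega_b$. ∎

For integers $q\ge0$ and $y\ge1$, define
$$\varphi_q(y)=\prod_{i=1}^q\frac y{y+i},\qquad\chi_q(y)=\prod_{i=1}^q\Big(1-\frac iy\Big)_+.$$
Both are at most one and nondecreasing in $y$. This monotonicity is what lets the contexts branch at no cost.

**Lemma 2.** Let $Y$ be a sum of $m$ independent Bernoulli variables whose means $\theta_j$ have average $\theta>0$. Put $\zeta=Y/(m\theta)$. Then
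$$\mathbb E[\zeta^{-q}\varphi_q(Y);\,Y\ge1]\le\varphi_q(m),\tag{4}$$
$$\mathbb E[Y\zeta^{-q-1}\varphi_q(Y);\,Y\ge1]\le\theta m\,\varphi_q(m),\tag{5}$$
$$\mathbb E[Y\zeta^{q}\chi_q(Y);\,Y\ge1]\le\theta m\,\chi_q(m).\tag{6}$$

*Proof.* Inequality (4) is trivial for $q=0$. For $q\ge1$ and $y\ge0$, the beta integral gives
$$\frac1{(y+1)\cdots(y+q)}=\frac1{(q-1)!}\int_0^1z^{q-1}(1-z)^y\,dz.$$
By the AM–GM inequality, $\mathbb E(1-z)^Y=\prod_j(1-\theta_jz)\le(1-\theta z)^m$. Substitute $w=\theta z$ and extend the range of integration from $[0,\theta]$ to $[0,1]$. This yields
$$\mathbb E\frac1{(Y+1)\cdots(Y+q)}\le\frac{\theta^{-q}}{(m+1)\cdots(m+q)}.$$
Multiplying by $(m\theta)^q$ and dropping the term $Y=0$ proves (4). Since $Y\zeta^{-1}=m\theta$, inequality (5) follows.

The left side of (6) equals $(m\theta)^{-q}\,\mathbb E[Y(Y-1)\cdots(Y-q)]$. This factorial moment is $(q+1)!$ times the elementary symmetric polynomial of degree $q+1$ in the $\theta_j$. It vanishes if $q\ge m$. Otherwise, Maclaurin's inequality bounds it by $\theta^{q+1}m(m-1)\cdots(m-q)$. This proves (6). ∎

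### A.2 Proof of Theorem 1

**Step 1: two numerical bounds.** If $f$ is nondecreasing on $[0,c]$ and $f(c)=0$, then $\sum_{i=0}^{\lfloor c\rfloor}f(i)\le\int_0^cf$. Apply this to $f(x)=\log\frac{1+x/k}t$ with $c=k(t-1)$, and to $f(x)=\log\frac s{1-x/k}$ with $c=k(1-s)$. The integrals are $-kI(t)$ and $-kI(s)$. With $q=\lfloor k(t-1)\rfloor$ and $q'=\lfloor k(1-s)\rfloor<k$, we obtain
$$\frac{1}{t^{q+1}\varphi_q(k)}\le e^{-kI(t)},\qquad\frac{s^{q'+1}}{\chi_{q'}(k)}\le e^{-kI(s)}.\tag{7}$$

**Step 2: the lower bound with prefactor $N/k$.** Let $\Phi_0=N\varphi_q(N)\le N$ and
$$\Phi_h=\sum_{b\text{ of step }h}|b|\,Z_b^{-q-1}\varphi_q(|b|).$$
Given $\mathcal F_h$, the groups of step $h$ and their values $Z_u$ are fixed. By Assumption 1, Lemma 2 applies to $Y=|ua|$ with $m=|u|$ and $\theta=\bar\mu_u(a)$. Actions with $\bar\mu_u(a)=0$ almost surely produce no block. Since $\sum_a\bar\mu_u(a)=1$, inequality (5) gives
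$$\mathbb E[\Phi_h|\mathcal F_h]\le\sum_{u\text{ of step }h}|u|\,Z_u^{-q-1}\varphi_q(|u|)\le\Phi_{h-1}.$$
The last inequality holds because the groups partition the preceding blocks, inherit their values of $Z$, and $\varphi_q$ is nondecreasing. So $(\Phi_h)$ is a nonnegative supermartingale for $(\mathcal F_{h+1})$.

If some block has $|b|\ge k$ and $Z_b\le1/t$, then $\max_h\Phi_h\ge k\,t^{q+1}\varphi_q(k)$. By Ville's maximal inequality and (7), this has probability at most $(N/k)e^{-kI(t)}$. Otherwise, Lemma 1 gives $T>1/t$ for every $\sigma$.

**Step 3: the lower bound with prefactor $2t|\mathcal A|^H$.** If $q=0$, then (7) shows that $2t|\mathcal A|^He^{-kI(t)}\ge1$, and there is nothing to prove. For $q\ge1$, let $\Phi_0'=\varphi_q(N)$ and
$$\Phi_h'=\sum_{b\text{ of step }h}\omega_bZ_b^{-q}\varphi_q(|b|).$$
The coefficients $\omega_{u'}$ of the groups in a block $b$ sum to $\omega_b$. Hence (4) gives
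$$\mathbb E[\Phi_h'|\mathcal F_h]\le|\mathcal A|\sum_{u\text{ of step }h}\omega_uZ_u^{-q}\varphi_q(|u|)\le|\mathcal A|\,\Phi_{h-1}',$$
and so $\mathbb E\Phi_h'\le|\mathcal A|^h$. By Lemma 1 and Jensen's inequality, every $\sigma$ satisfies
$$T^{-q}\le1+\sum_{b:|b|\ge k}\omega_bZ_b^{-q}\le1+\frac1{\varphi_q(k)}\sum_{h=1}^H\Phi_h'.$$
The right side does not depend on $\sigma$, and its mean is at most $2|\mathcal A|^H/\varphi_q(k)$. By Markov's inequality and (7), it reaches $t^q$ with probability at most $2t|\mathcal A|^He^{-kI(t)}$. Otherwise $T>1/t$ for every $\sigma$. For part (a), we use whichever of Steps 2 and 3 has the smaller failure bound.

**Step 4: the upper bound.** Let $\Psi_0=N\chi_{q'}(N)$ and
$$\Psi_h=\sum_{b\text{ of step }h}|b|\,Z_b^{q'}\chi_{q'}(|b|).$$
By (6) and the argument of Step 2, this is a nonnegative supermartingale. A block with $|b|\ge k$ and $Z_b\ge1/s$ forces $\max_h\Psi_h\ge k\,s^{-q'}\chi_{q'}(k)$. By Ville's inequality and (7), this has probability at most $\frac N{ks}e^{-kI(s)}$. Otherwise $T<1/s$ for every $\sigma$.

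**Step 5: general policies.** For (a), we may assume $\gamma=\gamma(\pi)>0$. Take $\sigma(a|u)$ proportional to $\min_{j\in u}\pi(a|x_h^{(j)})$. Then $\pi(a|x_h^{(j)})\ge\gamma\,\sigma(a|u)$ for all $j\in u$ and all $a$. At the logged action we also have $\mu\le\kappa\bar\mu_u$. Since $\gamma/\kappa\le\gamma\le1$, backward induction in (2) gives
$$R_h^{(j)}\ge(\gamma/\kappa)^{H-h+1}U_h^{(j)}.$$
Summing at $h=1$ gives $\sum_{j\in G}\tilde W^{(j)}\ge(\gamma/\kappa)^HNT$, as required.

If $k=1$ and $\pi$ is eligible, this $\sigma(\cdot|u)$ vanishes outside $E(u)$. Then $U_1^{(j)}$ is the product of the ratios $\sigma/\bar\mu_u$ along trajectory $j$. Thus $W^{(j)}\ge(\gamma/\kappa)^HU_1^{(j)}$, and the same bound follows.

For (b), take $\sigma(a|u)$ proportional to $\max_{j\in u}\pi(a|x_h^{(j)})$. Then $\pi\le\Gamma\sigma$ on each group, with $\Gamma=\Gamma(\pi)\ge1$. The same induction gives $\tilde W^{(j)}\le(\Gamma\kappa')^HU_1^{(j)}$, and Step 4 completes the proof. ∎

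### A.3 Proofs of the corollaries

*Corollary 1.* For $k=1$, the failure probability in Theorem 1(a) is at most $2eDt^2e^{-t}$. Let $y=\log(D/\beta)$ and $t=\Lambda(y)$. Then $t\le3(y+2)$ and $e^{-t}=e^{-4}\beta/(D(y+2)^2)$. The failure probability is therefore at most $18e^{-3}\beta<\beta$, which proves (a).

For (b), apply (a) to the single step $h$. The ball is $\mathcal F_h$-measurable, and the POELA constraint at its center makes the policy eligible. Use (3), and take the larger of the resulting bound and (1). If $1-\delta L|\mathcal A|\le0$, the claim is trivial. ∎

*Corollary 2.* Apply Theorem 1 to each initial group with $t=1+\varepsilon$ and $s=1-\varepsilon$. Both $I(t)$ and $I(s)$ are at least $\varepsilon^2/4$. The group sizes sum to $n$, so the total failure probability is at most $(3n/k)(\beta/n)\le\beta$. Outside the failure event, every initial group satisfies
$$\frac{e^{-\alpha}\gamma(\pi)^H}{1+\varepsilon}|G|\le\sum_{j\in G}\tilde W^{(j)}\le\frac{e^{\alpha}\Gamma(\pi)^H}{1-\varepsilon}|G|.$$
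Sum over the groups and divide. ∎

### A.4 Proof of Theorem 2

We first record an occupancy fact. In $N$ independent draws, suppose that $J$ distinct outcomes each have probability $\theta=kt/N$, where $k^2(1+t)^2=o(N)$. A given one of them occurs exactly $k$ times with probability
$$p=\binom Nk\theta^k(1-\theta)^{N-k}\ge(1-o(1))\frac{e^{-kt}(kt)^k}{k!}\ge(1-o(1))\frac{e^{-kI(t)}}{e\sqrt k},$$
where we used $k!\le e\sqrt k\,(k/e)^k$. Since $1-2\theta\le(1-\theta)^2$, two given outcomes both occur exactly $k$ times with probability
$$\binom Nk\binom{N-k}k\theta^{2k}(1-2\theta)^{N-2k}\le p^2(1-\theta)^{-2k}=(1+o(1))p^2.$$
Suppose $Je^{-kI(t)}/\sqrt k\to\infty$. By Chebyshev's inequality, some one of the $J$ outcomes then occurs exactly $k$ times with probability tending to one.

(a) Take $n=N$. Let the context be the string of past actions, and let each block form a single group of the next step. Contexts agree within groups, so $\gamma=\Gamma=\kappa=\kappa'=1$. The behavior policy can realize any law on $\mathcal A^H$. Give probability $\theta$ to each of $J=\min\{\lfloor1/\theta\rfloor,|\mathcal A|^H\}-1$ sequences, and spread the remaining probability over the others.

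By the occupancy fact, with probability tending to one some one of these $J$ sequences is logged exactly $k$ times. Each of its prefixes is logged at least $k$ times, so the policy that plays it never hands off. Its total weight is $k/\theta=N/t$. In groups off this path, let the policy play any logged action. This changes no weight and makes the policy eligible when $k=1$.

(b) Let $\mathcal A=\{0,1,\dots,K\}$ with $K\to\infty$. Put $t=(1-\varepsilon)H\log K$ and $n=N=\lceil t(\kappa_0K)^H\rceil$. Then $\log D\sim H\log K$.

Every context is drawn independently and consists of a type and a tag. The type is 1 with probability $1/\kappa_0$, and 0 otherwise. Tags are uniform on a finite set so large that all $NH$ tags differ with probability tending to one. The behavior policy is uniform on $\{1,\dots,K\}$ at type 1 and plays 0 at type 0. Again, each block forms a single group of the next step.

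There are at most $H(K+1)^H$ action prefixes of length less than $H$, and each has expected count at least $\kappa_0Kt$. By Chernoff's and Hoeffding's inequalities, with probability tending to one every group has at least $K$ members, of which a fraction $f=1/\kappa_0+o(1)$ have type 1. The ratios defining $\kappa$ are $1/f$ and $1/(1-f)$. As $\kappa_0\ge2$, this gives $\kappa=\kappa_0+o(1)$. Every group also logs at least two actions.

Each of the $K^H$ sequences in $\{1,\dots,K\}^H$ has probability $(\kappa_0K)^{-H}=(t+o(1))/N$, and $K^He^{-I(t)}\to\infty$. So with probability tending to one, some such sequence is logged exactly once.

In each group $u$, choose a logged action $a_u$, following this sequence in the groups on its path. At the context of $j\in u$, put mass $\gamma_0$ on $a_u$, and add mass $1-\gamma_0$ to an action of $E(u)$ other than $a_h^{(j)}$. This policy is eligible. No action receives the added mass at every member of $u$, so $\gamma(\pi)=\gamma_0$. Only the trajectory with the chosen sequence has nonzero weight, and that weight is
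$$(\gamma_0K)^H\sim(\gamma_0/\kappa_0)^HN/t.\qquad∎$$

### A.5 Proof of Theorem 3

Write $\hat{\mathbb E}$ for the sample mean, and $\mathbb E$ for the mean over a fresh trajectory from $\mu$ with the data held fixed. Both $W$ and $\tilde W$ lie between 0 and
$$F=\sum_{h=0}^H\prod_{i\le h}\mu(a_i|x_i)^{-1},\qquad\text{and}\qquad\mathbb EF\le\sum_{h=0}^H|\mathcal A|^h<\infty.$$

Fix $\eta>0$. Call the sequence of cells and actions of a trajectory its *code*. Choose a finite set $S$ of codes of positive probability with $\mathbb E[F;\text{code}\notin S]\le\eta$. Take any prefix of a code in $S$ that ends in a cell, and extend it by an action of positive propensity on that cell. There are finitely many such extensions, each of positive probability. Since $k=o(n)$, all are logged at least $k$ times with probability tending to one. On this event, overlap gives $\tilde W=W$ on every trajectory with code in $S$, for every $\pi\in\Pi$. As $\eta$ is arbitrary,
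$$\sup_{\pi\in\Pi}\big(\mathbb E|\tilde W-W|+\hat{\mathbb E}|\tilde W-W|\big)\to0\quad\text{in probability}.\tag{8}$$

Next, choose a finite union $\mathcal X_0$ of sets of diameter at most $\eta$ with $\mathbb E[F;\text{some context lies outside }\mathcal X_0]\le\eta$. On $\mathcal X_0$, the class $\Pi$ has a finite $(2L+1)\eta$-net in the supremum norm. On trajectories within $\mathcal X_0$, replacing a policy by its net point changes $W$ by at most $H(2L+1)\eta F$. Apply the law of large numbers to the net and to these error terms, and let $\eta\to0$. This gives $\sup_\pi|(\hat{\mathbb E}-\mathbb E)[Wg]|\to0$ in probability for $g=1$ and $g=r$.

We have $\mathbb EW=1$, $\mathbb E[Wr]=v^\pi$ and $\mathbb E[\tilde Wr]=v^{\tilde\pi}$. Together with (8), this shows that $\sup_\pi|\hat v(\pi)-v^\pi|$ and $\sup_\pi|v^{\tilde\pi}-v^\pi|$ both tend to zero in probability. The claim follows from the choice of $\hat\pi$. ∎
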